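\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[authoryear]{natbib}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{{\mathbb{R}}}
\def\P{{\mathbb{P}}}
\def\Q{{\mathbb{Q}}}

\begin{document}

\title{The cost of certifying nonconvex LASSO-type $M$-estimators under Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to prove, from the data, that a vector minimizes over $\R^d$ an $\ell_1$-penalized empirical risk with a bounded Lipschitz loss. The setting is a regular single-index model with standard Gaussian design, $n\le d\le n^{O(1)}$, $n^{o(1)}$ nonzero coefficients and penalty level $n^{-\alpha+o(1)}$, $0<\alpha\le 1/2$. Scalar moment problems define levels $V_1\le V_2\le\cdots$. Let $\beta_k=(4k\alpha-1)/(2k-1)$. For $\alpha<1/2$ and any nonnegative $\beta>\beta_k$, we certify in time $d^{O(n^\beta)}$ that the optimal value is at least $V_k-o_P(1)$. For $0<\beta<\beta_{k+1}$, certifying a larger constant would solve a testing problem that is hard for polynomials of degree $n^\beta$. Under smoothness and identification conditions, the algorithm extends to an exact solver that never errs. For Tukey's loss with the usual tuning and Gaussian errors, the two bounds meet at $\beta=(8\alpha-1)/3$, and the solver runs in polynomial time when $\alpha<1/8$. We also prove an exponential lower bound for branch-and-bound with termwise convex relaxations. Finally, when $\alpha>1/4$ and $d\ge n^{1+c}$, a variant of the planted clique conjecture rules out any nontrivial bound in polynomial time.
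\end{abstract}

\noindent MSC 2020 subject classifications: Primary 62J07; 68Q17; 90C26.

\smallskip
\noindent Key Words: Lasso; Nonconvexity; Unconstrained estimation; Certification; Average-case complexity.

\section{Introduction}

Suppose that we observe $n$ independent copies $(Y_i,X_i)$ of a pair $(Y,X)\in\mathcal Y\times\R^d$. Given a loss $\ell$, the \textit{true risk} and the \textit{empirical risk} are
$$R(\theta)=E[\ell(X^\top\theta,Y)],\qquad \widehat R(\theta)=\frac1n\sum_{i=1}^n\ell(X_i^\top\theta,Y_i).$$
The target is a minimizer $\theta_0$ of $R$. When $d\ge n$ and $\theta_0$ has a small number $s_0$ of nonzero coordinates, a natural estimator is
\begin{equation}\label{est}
\widehat\theta\in\argmin_{\theta\in\R^d}\widehat F(\theta),\qquad \widehat F(\theta)=\widehat R(\theta)+\lambda_n|\theta|_1 .
\end{equation}
We are interested in bounded losses, such as those of robust regression, for which \eqref{est} is not a convex program.

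\cite{BP} develop a statistical theory for the global minimizer \eqref{est} that needs no constraint on $\theta$. Their starting point is that the penalty confines $\widehat\theta$ to an $\ell_1$-ball with radius of order $\lambda_n^{-1}$. They leave the computation of $\widehat\theta$ aside. Other papers show that, with high probability, the stationary points in a bounded region are accurate or even unique \citep{LW,Loh,MBM}; see \cite{MS} for the proportional regime. These are statements about the model. They do not provide a way to check, on the data at hand, that a vector solves \eqref{est}. With a convex loss, the first-order conditions are such a check. Its absence is a particular concern for bounded losses, which are often chosen because the model is in doubt. Worst-case hardness results for robust regression \citep{PSZ} do not settle the matter, since they say nothing about typical data.

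We therefore consider algorithms that are correct on every data set and conclusive on most data sets drawn from the model. This is the errorless notion of average-case complexity \citep{BT}, and it is the guarantee offered by global optimization solvers. We work in a single-index model with standard Gaussian design, $n\le d\le n^{O(1)}$, $s_0=n^{o(1)}$ and $\lambda_n=n^{-\alpha+o(1)}$ (Assumptions \ref{model} and \ref{regime}). The usual penalty level corresponds to $\alpha=1/2$. Our results involve levels $V_k$, defined by scalar moment problems, and the exponents
\begin{equation}\label{beta}
\beta_k=\frac{4k\alpha-1}{2k-1}=2\alpha-\frac{1-2\alpha}{2k-1},\qquad k\ge1 .
\end{equation}
\begin{enumerate}[(i)]
\item (certified bounds) If $\alpha<1/2$, $\beta\ge0$ and $\beta>\beta_k$, the bound $\min\widehat F\ge V_k-o_P(1)$ can be certified in time $d^{O(n^\beta)}$.
\item (certified solution) If moreover the loss is smooth, the risk has positive curvature at $\theta_0$ and the $k$-th moment problem identifies $\theta_0$, then $\widehat\theta$ itself can be computed and certified in that time. Without the certificate, polynomial time is enough.
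\item (sharpness) If $0<\beta<\beta_{k+1}$, certifying a constant above $V_k$ would solve a testing problem that is hard for polynomials of degree $n^\beta$.
\item (other lower bounds) To improve on the trivial bound $E[\inf_t\ell(t,Y)]$, branch-and-bound with termwise convex relaxations needs $\exp(n^{2\alpha-o(1)})$ leaves. If $\alpha>1/4$ and $d\ge n^{1+c}$, no polynomial-time algorithm improves on it, under a planted clique conjecture of \cite{BB} and for models that can be simulated efficiently.
\end{enumerate}

The conclusion is simplest for Tukey's loss with the usual tuning and Gaussian errors. For every $\alpha<1/2$, the estimator can be found in polynomial time. It can be certified in time $d^{O(n^\beta)}$ for any nonnegative $\beta>(8\alpha-1)/3$. Below this exponent, even certifying that the optimal value exceeds a small positive constant is hard in the sense of (iii).

The difficulty comes from the ball of radius $\lambda_n^{-1}$. It contains unit vectors spread over $\lambda_n^{-2}$ coordinates, however sparse $\theta_0$ is, and a certificate must exclude all of them. We bound each loss from below by a polynomial, and estimate that polynomial without bias from independent random sparsifications of the direction. High empirical moments do not concentrate uniformly when $\lambda_n$ is small. We get around this with one more independent sparsification, which decides whether an observation is kept. Discarding observations is harmless because the loss is nonnegative.

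Several ingredients come from earlier work. The closest result concerns certification of the restricted isometry property at sparsity $N$. The algorithm of \cite{KZ} and the low-degree bound of \cite{DKWB} give the exponent $N^2/n$; see also \cite{WBP}. That problem is quadratic and corresponds to $\beta_1$ with $N=\lambda_n^{-2}$. Related tradeoffs for recovery in sparse tensor models are in \cite{CD}. Moment matching underlies testable learning \citep{RV,GKK}, and \cite{GKSV} use tests that depend on a candidate direction. Random sparsification is due to Maurey \citep{Pisier}. Our lower bounds use quiet planting \citep{BKW}, hidden non-Gaussian directions \citep{DKS,DKKPP} and the block rotations of \cite{BB}. Lower bounds for general branching in integer programming appear in \cite{DDM}. To our knowledge, no certification threshold was known for \eqref{est}. \\

\textbf{Outline.} Section \ref{sec.hl} states the main theorems. Section \ref{sec.suff} studies the moment problems and gives conditions for exact solution. Section \ref{sec.app} treats examples and Section \ref{sec.ccl} lists open questions. All proofs are in the Appendix. \\

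\textbf{Notations.} We write $|\cdot|_q$ for the $\ell_q$-norm, $x_+=x\vee0$, and $S_0$ for the support of $\theta_0$. The vector $\theta_S$ agrees with $\theta$ on $S$ and vanishes elsewhere. Primes on $\ell$ denote derivatives in the first argument. The variable $G$ is standard normal and independent of everything else, and $E_G$ integrates over $G$ only. Arithmetic operations, comparisons and square roots of real numbers, Gaussian draws, and evaluations of known scalar functions have unit cost.

\section{High-level results}\label{sec.hl}

\subsection{Setup}

\begin{Assumption}\label{model} The following hold, where $\gamma,L>0$, the Markov kernel $(P_t)_{t\in\R}$ and the measurable functions $\ell,\psi$ do not depend on $n$.
\begin{itemize}
\item[(i)] $X\sim\mathcal N(0,I_d)$ and $\theta_0=\gamma w$ with $|w|_2=1$. Given $X$, the response has law $P_T$, where $T=X^\top w$. The total variation distance between $P_t$ and $P_{t'}$ is at most $L|t-t'|$.
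\item[(ii)] The loss takes values in $[0,1]$ and is $L$-Lipschitz in its first argument, and $\theta_0$ minimizes $R$.
\item[(iii)] A known function $\psi:\mathcal Y\to[-1,1]$ satisfies $E[\psi(Y)T]>0$.
\end{itemize}
\end{Assumption}

\begin{Assumption}\label{regime}
For some constants $A\ge1$ and $\alpha\in(0,1/2]$, we have $n\le d\le n^A$, $s_0=n^{o(1)}$ and $\lambda_n=n^{-\alpha+o(1)}$.
\end{Assumption}

Under these conditions $w$ can be estimated by thresholding marginal correlations, so estimation is not the source of any hardness. Since $\widehat F(0)\le1$, on every data set all minimizers of $\widehat F$ lie in
$$B=\{\theta\in\R^d:\ |\theta|_1\le\lambda_n^{-1}\}.$$
The next proposition identifies the value that we would like to certify.

\begin{Proposition}\label{value}
Under Assumptions \ref{model} and \ref{regime}, if $\lambda_n\ge2L\sqrt{2\log(2d)/n}$, then $\min\widehat F\to R(\theta_0)$ in probability.
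\end{Proposition}

A \textit{certifier} is an algorithm that returns, on every data set, a number not exceeding $\min\widehat F$. It \textit{attains} a constant $V$ if, under the model, its output is at least $V-o_P(1)$. Minimizing each term of $\widehat R$ separately gives the \textit{trivial bound}
$$V_0=E\big[\inf_{t\in\R}\ell(t,Y)\big].$$
A \textit{certified solver} receives the data and an accuracy $\delta\in(0,1)$. On every data set, it either abstains or returns a vector within Euclidean distance $\delta$ of a global minimizer of $\widehat F$. It \textit{succeeds} if, under the model, with probability going to $1$ it abstains for no $\delta$. In the setting of Proposition \ref{value}, a successful solver yields a certifier attaining $R(\theta_0)$.

\subsection{Certified bounds}

If $\theta=aw+\tau v$ with $v$ a unit vector orthogonal to $w$, then $R(\theta)$ equals
$$R_\infty(a,\tau)=E[\ell(aT+\tau G,Y)].$$
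We relax this expression by retaining only finitely many moments of $G$. For $k\ge1$, let $\mathcal N_k$ be the set of finitely supported probability measures on $\R$ whose moments of orders $1,\dots,2k+1$ are those of $G$. Define
\begin{gather*}
\ell_k(t,\tau,y)=\inf_{\nu\in\mathcal N_k}\int\ell(t+\tau g,y)\,\nu(dg),\\
R_k(a,\tau)=E[\ell_k(aT,\tau,Y)],\qquad V_k=\inf_{a\in\R,\ \tau\ge0}R_k(a,\tau).
\end{gather*}
The first infimum may be restricted to a countable weakly dense subset of $\mathcal N_k$, so $\ell_k$ is measurable. These quantities do not depend on $n$. Since $R_k(\gamma,0)=R(\theta_0)$, we have $V_0\le V_1\le V_2\le\cdots\le R(\theta_0)$.

\begin{Theorem}\label{bound}
Let Assumptions \ref{model} and \ref{regime} hold with $\alpha<1/2$. Let $k\ge1$, $\beta\ge0$ and $\beta>\beta_k$. There is a deterministic certifier that runs in time $d^{O(n^\beta)}$ and attains $V_k$.
\end{Theorem}

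The certifier does not use $\theta_0$, $s_0$ or the kernel $(P_t)$. When $\alpha<1/(4k)$, we can take $\beta=0$ and the time is polynomial.

\subsection{Certified solution}

To solve \eqref{est} exactly, we ask that the relaxed risk identify $\theta_0$.

\begin{Assumption}[identification at order $k$]\label{ident}
For all $\eta>0$,
$$\inf\{R_k(a,\tau):\ (a-\gamma)^2+\tau^2\ge\eta^2\}>R(\theta_0).$$
\end{Assumption}

With $k=\infty$, this is Assumption 1 of \cite{BP}. We also need a smooth version of their local curvature condition.

\begin{Assumption}\label{smooth}
The loss is twice differentiable in its first argument, $|\ell''|\le L$, and $\ell''$ is $L$-Lipschitz in that argument. For some $\rho_*>0$, both $E[\ell''(\gamma T,Y)]$ and $E[\ell''(\gamma T,Y)T^2]$ are at least $\rho_*$.
\end{Assumption}

The two expectations are the eigenvalues of $\nabla^2R(\theta_0)$. The constants $L$ and $\rho_*$ are given to the solver. The correctness of its answers does not depend on the curvature condition being true.

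\begin{Theorem}\label{solver}
Let Assumptions \ref{model}--\ref{smooth} hold with $\alpha<1/2$ and an integer $k\ge2$. Let $\beta\ge0$ and $\beta>\beta_k$. There is a successful certified solver that runs in time $d^{O(n^\beta)}\log(2/\delta)$. Moreover, with probability going to $1$, the minimizer $\widehat\theta$ is unique and is found to accuracy $\delta$, without certificate, in time $d^{O(1)}\log(2/\delta)$.
\end{Theorem}

\subsection{Lower bounds}

Let $\P$ denote the law of the data under the model.

\begin{Theorem}\label{lowdeg}
Let Assumptions \ref{model} and \ref{regime} hold. Let $k\ge1$, $0<\beta<\beta_{k+1}$ and $V>V_k$. There is another law $\Q$ of the data such that $\Q(\min\widehat F\le V)\to1$ and
$$|E_\Q f-E_\P f|\le o(1)\,\mathrm{Var}_\P(f)^{1/2},$$
uniformly over all $f\in L^2(\P)$ that are, for each value of the responses, polynomials of degree at most $n^\beta$ in the covariates.
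\end{Theorem}

A certifier attaining more than $V$ would tell $\P$ from $\Q$ with vanishing errors, which polynomials of degree $n^\beta$ cannot do even weakly. Degree $D$ is the usual proxy for time $\exp(Dn^{o(1)})$ \citep{KWB}. In this sense, $V_k$ is the best level attainable when $\beta_k<\beta<\beta_{k+1}$. The proxy is a heuristic, so Theorem \ref{lowdeg} is not a bound against all algorithms.

For small penalties, including the usual one, we obtain such a bound from the following hypothesis. It is implied by the $k$-part bipartite planted clique conjecture of \citet[Conjecture 2.3]{BB}, read in our model of computation.

\begin{Assumption}\label{clique}
Let $r,m,N,d'$ be integer sequences such that $rm$ and $d'$ are polynomially related, $r=o(\sqrt{rm})$ and $N=o(\sqrt{d'})$. Under the null, we observe an $rm\times d'$ matrix of independent uniform signs, whose rows form $r$ blocks of size $m$. Under the alternative, one row in each block and $N$ columns are chosen uniformly at random, and the entries at their intersections are set to $1$. No randomized polynomial-time test has both error probabilities going to $0$.
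\end{Assumption}

\begin{Theorem}\label{reduction}
Let Assumptions \ref{model}, \ref{regime} and \ref{clique} hold with $\alpha>1/4$ and $d\ge n^{1+c}$ for some $c>0$. Suppose that $w$ can be computed, and $P_t$ sampled, in polynomial time. Then no polynomial-time certifier attains any $V>V_0$.
\end{Theorem}

The last bound is unconditional. A \textit{branch-and-bound proof} of $V$ is a cover of $B$ by convex sets, called leaves, such that each leaf $C$ carries convex functions $f_1,\dots,f_n:C\to\R$ with
$$f_i(\theta)\le\ell(X_i^\top\theta,Y_i)\quad\text{and}\quad\frac1n\sum_{i=1}^nf_i(\theta)+\lambda_n|\theta|_1\ge V\qquad\text{for all }\theta\in C .$$
The leaves and the functions may depend on the data in any way.

\begin{Theorem}\label{bb}
Under Assumptions \ref{model} and \ref{regime}, for each $V>V_0$ there is $c>0$ such that, with probability going to $1$, every branch-and-bound proof of $V$ has at least $\exp\{c\min(n,\lambda_n^{-2})\}$ leaves.
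\end{Theorem}

This holds even when the solver of Theorem \ref{solver} runs in polynomial time.

\section{Sufficient conditions}\label{sec.suff}

Let $k_*$ be the smallest integer $k\ge1$ for which Assumption \ref{ident} holds, with $k_*=\infty$ if there is none.

\subsection{Low orders}

For even $k$, the Gauss--Hermite quadrature rule with $k+1$ nodes has a node at $0$. Let $\omega_k>0$ be its weight, so that $\omega_2=2/3$ and $\omega_4=8/15$.

\begin{Proposition}\label{low}
Under Assumption \ref{model}, $V_1=V_0$ and $k_*\ge2$. For even $k\ge2$, $V_k\le1-\omega_k(1-V_0)$.
\end{Proposition}

Thus quadratic information is useless. By Theorem \ref{lowdeg}, the low-degree obstruction to any nontrivial bound appears as soon as $\beta_2>0$, that is, $\alpha>1/8$.

\subsection{Finiteness of the order}

\begin{Proposition}\label{finite}
Let Assumptions \ref{model} and \ref{smooth} hold, together with Assumption \ref{ident} for $k=\infty$. If the total variation of $\ell(\cdot,y)$ on $\R$ is bounded uniformly in $y$, then $k_*<\infty$.
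\end{Proposition}

For such losses, ordinary identification is enough for certified solution in polynomial time when $\alpha<1/(4k_*)$. If also $V_{k_*-1}<R(\theta_0)$, then Theorems \ref{solver} and \ref{lowdeg} meet at the exponent $(\beta_{k_*})_+$ for every $\alpha<1/2$.

\section{Applications}\label{sec.app}

We take up the examples of \cite{BP}, with $X\sim\mathcal N(0,I_d)$ and $|\theta_0|_2=\gamma$ fixed.

\subsection{Robust regression}

Let $Y=X^\top\theta_0+\epsilon$, where $\epsilon$ is independent of $X$ and has a fixed law. Let $\ell(t,y)=\rho(y-t)$ with Tukey's function $\rho(x)=1-(1-x^2/t_0^2)_+^3$. Here $V_0=0$.

\begin{Proposition}\label{tukey}
Suppose that $\epsilon$ has a bounded even density that is strictly decreasing on $[0,\infty)$. Then Assumptions \ref{model} and \ref{smooth} hold and $k_*<\infty$. If $\epsilon\sim\mathcal N(0,\sigma^2)$ and $t_0\ge4\sigma$, then $k_*=2$.
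\end{Proposition}

The second statement covers the customary choice $t_0=4.685\sigma$. In that case $V_1=0$ and $V_2=R(\theta_0)>0$, and the transition at $\beta_2=(8\alpha-1)/3$ goes directly from the trivial bound to exact solution. Smaller cutoffs cost more. If $E[\rho(\epsilon)]=1/2$, as in high-breakdown tuning, Proposition \ref{low} gives $V_4\le7/15<R(\theta_0)$, so $k_*\ge5$. It also shows that $k_*\to\infty$ as $t_0\to0$.

\subsection{Binary classification and nonlinear least squares}

Let $\mathcal Y\subset[0,1]$, $E[Y|X]=f(X^\top\theta_0)$ and $\ell(t,y)=(y-f(t))^2$.

\begin{Proposition}\label{nls}
Suppose that Assumption \ref{model} (i) holds, and that $f:\R\to(0,1)$ has three bounded derivatives with $f'>0$. Then Assumptions \ref{model} and \ref{smooth} hold and $k_*<\infty$.
\end{Proposition}

For $Y\in\{0,1\}$, Assumption \ref{model} (i) is automatic. If in addition $f$ is the logistic function, then $V_0=0<R(\theta_0)$.

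\section{Conclusion}\label{sec.ccl}

Several questions remain open. First, our bound against all polynomial-time algorithms is conditional and requires $\alpha>1/4$. A reduction reaching $\alpha>1/8$, or a sum-of-squares lower bound, would strengthen the evidence of Theorem \ref{lowdeg}. Second, the exponent of exact solution is not determined in the borderline case $V_{k_*-1}=R(\theta_0)$. Finally, our certificates are valid on all data sets, but we prove that they are conclusive only for standard Gaussian designs and $s_0=n^{o(1)}$. Other designs and denser parameters may have different thresholds.

\appendix

\section{Technical reminders}

We use Hoeffding's inequality, the bounded differences inequality, symmetrization and contraction as in \cite{BLM}, and the sub-Gaussian and sub-exponential tail bounds of \citet[Chapter 2]{Ver}. The letter $C$ denotes constants that do not depend on $n$. The next two lemmas are versions of results of \cite{Isii} and Maurey \citep{Pisier}.

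\subsection{Duality for the moment problem}

\begin{Lemma}\label{dual}
For each $k\ge1$ there is $C_k$ with the following property. For every $f:\R\to[0,1]$, there is a polynomial $p\le f$ of degree at most $2k$, with coefficients bounded by $C_k$, such that $E[p(G)]=\inf_{\nu\in\mathcal N_k}\int f\,d\nu$.
\end{Lemma}

\begin{proof}
Let $M(g)=(g,g^2,\dots,g^{2k+1})$ and let $\mathcal H$ be the convex hull of $M(\R)$. The point $m_*=E[M(G)]$ is interior to $\mathcal H$. Otherwise, a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive Gaussian mean. For $m\in\mathcal H$, let $\Phi(m)\in[0,1]$ be the infimum of $\int f\,d\nu$ over finitely supported probability measures with $\int M\,d\nu=m$. As $\Phi$ is convex, some affine function $\Phi_0\le\Phi$ agrees with it at $m_*$. Then $p=\Phi_0\circ M$ satisfies $p\le f$ and $E[p(G)]=\Phi(m_*)$. Being bounded above, $p$ cannot have degree $2k+1$. Finally, $p\le1$ and $E[p(G)]\ge0$ give $E|p(G)|\le2$, which bounds the coefficients by equivalence of norms.
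\end{proof}

\subsection{Random sparsification}

Let $r\ge1$ be an integer, $b\ge\sqrt r$, $h\ge4$ and $K=hb/\sqrt r$. Define
$$\mathcal K=\{v\in\R^d:\ |v|_2\le1,\ |v|_1\le b\}.$$
Let $\mathcal U$ be the set of vectors $u=(b/r)\sum_{l=1}^rx_l$ with $x_l\in\{0,\pm e_1,\dots,\pm e_d\}$ and $|u|_2\le K$, where $(e_j)$ is the canonical basis. Thus $|\mathcal U|\le(2d+1)^r$.

\begin{Lemma}\label{maurey}
For each $v\in\mathcal K$ there is a random vector $\tilde v$ with $E[\tilde v]=v$, $|\tilde v|_1\le b$ and $P(\tilde v\notin\mathcal U)\le e^{-h^2/8}$, such that $P(|x^\top(\tilde v-v)|>hK)\le2e^{-h^2/2}$ whenever $|x|_\infty\le h$.
\end{Lemma}

\begin{proof}
Draw $x_1,\dots,x_r$ independently, equal to $\mathrm{sign}(v_j)e_j$ with probability $|v_j|/b$ and to $0$ otherwise. Put $\tilde v=(b/r)\sum_lx_l$. Then $E|\tilde v|_2\le1+b/\sqrt r\le K/2$. Changing one $x_l$ changes $|\tilde v|_2$ by at most $2b/r$, so the first bound follows from the bounded differences inequality. The second is Hoeffding's inequality for $r$ terms bounded by $bh/r$.
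\end{proof}

\section{Proof of the results of Section \ref{sec.hl}}

\subsection{Proof of Proposition \ref{value}}

We have $\widehat F(\theta_0)=R(\theta_0)+o_P(1)$ because $\lambda_n|\theta_0|_1\le\lambda_n\gamma\sqrt{s_0}\to0$. Conversely, symmetrization and one-sided contraction give, for $x>0$,
$$E\sup_{|\theta|_1\le x}\{R(\theta)-\widehat R(\theta)\}\le2Lx\sqrt{2\log(2d)/n}\le\lambda_nx .$$
By bounded differences, the supremum is within $O_P(n^{-1/2})$ of its mean. Fix $\delta>0$ and apply this with $x=j\delta/\lambda_n$ for $1\le j\le\lceil1/\delta\rceil$. We obtain $\widehat F(\theta)\ge R(\theta)-\delta-o_P(1)$ uniformly on $B$. Since $R\ge R(\theta_0)$ and $\delta$ is arbitrary, the result follows.

\subsection{Proof of Theorem \ref{bound}}\label{pf.bound}

\subsubsection{Parameters and preliminary estimator}

Since $\beta_k<2\alpha$, we may assume that $\beta<2\alpha$. For a constant $\iota\in(0,\alpha)$, put
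$$r=\lceil n^\beta\rceil,\qquad h=n^\iota,\qquad b=h/\lambda_n,$$
and define $K,\mathcal K,\mathcal U$ as above. We fix $\iota$ so small that the exponent in
\begin{equation}\label{rate}
\varepsilon_n:=h(hK)^{2k}\sqrt{rh/n}=n^{(6k+3/2)\iota-(2k-1)(\beta-\beta_k)/2+o(1)}
\end{equation}
has a negative limit. In particular $rh=o(n)$. All deterministic inequalities below hold for $n$ larger than a constant. For smaller $n$, the certifier returns $0$ and the solver abstains.

Let $\widehat m=n^{-1}\sum_i\psi(Y_i)X_i$, whose mean is $E[\psi(Y)T]\,w$. Round each coordinate toward zero to a multiple of $n^{-1/2}\log n$. Let $S$ be the support of the resulting vector and $\bar w$ its normalization to unit length. The algorithm checks that
\begin{equation}\label{check}
\max_i|X_i|_\infty\le\log n\qquad\text{and}\qquad1\le|S|\le h,
\end{equation}
and returns $0$ otherwise. By sub-Gaussian tail bounds, $|\widehat m-E\widehat m|_\infty\le n^{-1/2}(\log n)/2$ with probability going to $1$. Hence, with probability going to $1$, \eqref{check} holds and $\bar w$ belongs to a deterministic set $\mathcal W$ of at most $3^{s_0}$ unit vectors $z$, each supported in $S_0$ and satisfying
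\begin{equation}\label{pilot}
|z-w|_2\le C\sqrt{s_0/n}\,\log n=n^{-1/2+o(1)}.
\end{equation}

For $z\in\mathcal W$, let $Y^z$ have law $P_{X^\top z}$ given $X$. Then $(X^\top z,Y^z)$ is distributed as $(T,Y)$ and is independent of $X-zz^\top X$. If $|f(x,y)|\le\bar f(x)$, Assumption \ref{model} (i) and the Cauchy--Schwarz inequality give
\begin{equation}\label{swap}
|E[f(X,Y)]-E[f(X,Y^z)]|\le2L|z-w|_2\,E[\bar f(X)^2]^{1/2}.
\end{equation}

\subsubsection{A certified one-sided uniform law}

Let $\Pi$ be the set of polynomials $p(g)=\sum_{m=0}^{2k}c_mg^m$ with $|c_m|\le h$. For $p\in\Pi$, $x\in\R^d$ and $\mathbf u=(u_0,\dots,u_{2k})\in(\R^d)^{2k+1}$, define
\begin{align*}
\bar p(x,\mathbf u)&=\sum_{m=0}^{2k}c_m\prod_{j=1}^mx^\top u_j,\\
\phi(p,x,\mathbf u)&=\bar p(x,\mathbf u)\,1\{|x^\top u_0|\le hK\}\,1\Big\{\max_{1\le j\le2k}|x^\top u_j|\le3hK\Big\}.
\end{align*}
Note that $u_0$ enters only through the first indicator. Let $z$ be a unit vector or $0$. Put $W_i=X_i-zz^\top X_i$ and $\mu(p,\mathbf u)=E[\bar p(W,\mathbf u)]$ with $W\sim\mathcal N(0,I_d-zz^\top)$. By Wick's formula, $\mu$ is an explicit polynomial in inner products. For $p_1,\dots,p_n\in\Pi$, the number
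$$\zeta(z,(p_i))=\frac1n+\max_{\mathbf u\in\mathcal U^{2k+1}}\Big|\frac1n\sum_{i=1}^n\{\phi(p_i,W_i,\mathbf u)-\mu(p_i,\mathbf u)\}\Big|$$
can therefore be computed in time $d^{O(r)}$. The next lemma is deterministic.

\begin{Lemma}\label{cert}
If $\max_i|W_i|_\infty\le h$, then for all $v\in\mathcal K$ with $z^\top v=0$,
$$\frac1n\sum_{i=1}^np_i(X_i^\top v)_+\ge\frac1n\sum_{i=1}^nE_G[p_i(|v|_2G)]-\zeta(z,(p_i)).$$
\end{Lemma}

\begin{proof}
Let $\tilde{\mathbf v}=(\tilde v_0,\dots,\tilde v_{2k})$ consist of independent copies of the vector of Lemma \ref{maurey}. Expectations are over $\tilde{\mathbf v}$ only. All the quantities involved are bounded by a fixed power of $n$, so events of probability $O(e^{-h^2/8})$ contribute $o(1/n)$, uniformly in the data and in $v$.

Put $g_i=W_i^\top v=X_i^\top v$ and $\pi_i=P(|W_i^\top\tilde v_0|\le hK)$. If $|g_i|>2hK$, then $\pi_i\le2e^{-h^2/2}$ and $E[\phi(p_i,W_i,\tilde{\mathbf v})]=o(1/n)$. If $|g_i|\le2hK$, the second indicator vanishes with probability at most $4ke^{-h^2/2}$, and independence gives
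$$E[\phi(p_i,W_i,\tilde{\mathbf v})]=\pi_i\,p_i(g_i)+o(1/n).$$
In both cases $E[\phi(p_i,W_i,\tilde{\mathbf v})]\le p_i(g_i)_++o(1/n)$. On the other hand, independence and $z^\top v=0$ give $E[\mu(p_i,\tilde{\mathbf v})]=E_G[p_i(|v|_2G)]$. The claim follows because $P(\tilde{\mathbf v}\notin\mathcal U^{2k+1})\le(2k+1)e^{-h^2/8}$.
\end{proof}

Under \eqref{check}, the condition of the lemma holds for $z=0$ and for $z=\bar w$, since $|W_i|_\infty\le(1+\sqrt h)\log n$.

\begin{Lemma}\label{small}
Consider a deterministic family of at most $3^{s_0}n^{O(1)}$ pairs $(z,p)$, where $p:\R\times\mathcal Y\to\Pi$ is measurable, and either $z\in\mathcal W$, or $z=0$ and $p$ is constant. Let $p_i=p(X_i^\top z,Y_i)$. Under the model, $\zeta(z,(p_i))=O_P(\varepsilon_n)$ uniformly over the family.
\end{Lemma}

\begin{proof}
Fix $(z,p)$ and $\mathbf u\in\mathcal U^{2k+1}$. The summands in $\zeta$ are i.i.d.\ and bounded by $Ch(hK)^{2k}$. If $z\in\mathcal W$, replacing $Y$ by $Y^z$ changes their mean by $O(\varepsilon_n)$, by \eqref{pilot} and \eqref{swap}. After this replacement, or directly if $z=0$, the polynomial is independent of $W$, so the mean is due to the truncation alone. Each $W^\top u_j$ is centered Gaussian with standard deviation at most $K$. By the Cauchy--Schwarz inequality, the mean is then at most $ChK^{2k}e^{-h^2/4}=O(\varepsilon_n)$ in absolute value.

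By Hoeffding's inequality, the average differs from its mean by more than $C\varepsilon_n$ with probability at most $2e^{-rh}$. There are at most $(2d+1)^{(2k+1)r}3^{s_0}n^{O(1)}=e^{o(rh)}$ choices of $(z,p,\mathbf u)$, and a union bound concludes.
\end{proof}

\subsubsection{The certifier}

Let $\mathcal G$ be the set of points of $(nd)^{-1}\mathbb Z^2$ in $[-\lambda_n^{-1},\lambda_n^{-1}]\times[0,\lambda_n^{-1}]$. Fix $(a,\tau)\in\mathcal G$ and put $\bar\tau=\tau\vee1$ and $t_i=aX_i^\top\bar w$. For each $i$, let $p_i$ maximize $E_G[p(\tau G/\bar\tau)]$ over $p\in\Pi$ subject to
$$p(g)\le\ell(t_i+\bar\tau g,Y_i)-1/n$$
at the points $g$ of a fixed grid of $[-hb,hb]$. Both sides have polynomially bounded Lipschitz constants on this interval. We can thus choose a grid of polynomial size for which the constraints imply $p(g)\le\ell(t_i+\bar\tau g,Y_i)$ on the whole interval. This is a feasible linear program in $2k+1$ variables, which we solve by enumerating vertices, with lexicographic tie-breaking. Define
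$$\underline R(a,\tau)=\frac1n\sum_{i=1}^nE_G[p_i(\tau G/\bar\tau)]-\zeta(\bar w,(p_i))-\frac1n .$$
The certifier returns $\min_{\mathcal G}\underline R$. Its running time is $d^{O(r)}$.

\medskip\noindent\textit{Validity on every data set.} Assume \eqref{check}. Take $\theta\in B$ and put $\theta^\perp=\theta-\bar w\bar w^\top\theta$. Let $(a_\theta,\tau_\theta)\in\mathcal G$ be obtained by rounding $(\bar w^\top\theta,|\theta^\perp|_2)$ toward zero. Let $v$ be the nonnegative multiple of $\theta^\perp$ with norm $\tau_\theta/\bar\tau_\theta$. Then $|v|_1\le|\theta^\perp|_1\le(1+\sqrt h)/\lambda_n\le b$. Hence $v\in\mathcal K$ and $|X_i^\top v|\le hb$.

The vector $\theta'=a_\theta\bar w+\bar\tau_\theta v$ is within $2/(nd)$ of $\theta$, so $\widehat R(\theta)\ge\widehat R(\theta')-1/n$. Since $\ell\ge0$, we have $\ell(X_i^\top\theta',Y_i)\ge p_i(X_i^\top v)_+$. Lemma \ref{cert} now gives
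\begin{equation}\label{valid}
\widehat R(\theta)\ge\underline R(a_\theta,\tau_\theta)\qquad\text{for all }\theta\in B .
\end{equation}
As $\widehat\theta\in B$ and $\widehat F\ge\widehat R$, the output does not exceed $\min\widehat F$.

\medskip\noindent\textit{Value under the model.} Let $\varsigma=1/\log n$. If $\tau\ge\varsigma$, take $p$ from Lemma \ref{dual} with $f(g)=\ell(t_i+\tau g,Y_i)$. Then $g\mapsto p(\bar\tau g/\tau)-1/n$ is feasible and has value $\ell_k(t_i,\tau,Y_i)-1/n$. If $\tau<\varsigma$, the polynomial
$$g\mapsto\ell(t_i,Y_i)-\tfrac L2(\varsigma+g^2/\varsigma)-1/n$$
is feasible, and $\ell_k(t_i,\tau,Y_i)\le\ell(t_i,Y_i)+L\varsigma$. In both cases the value of the linear program is at least $\ell_k(t_i,\tau,Y_i)-2L\varsigma-1/n$.

Hoeffding's inequality, \eqref{pilot} and \eqref{swap} give
\begin{equation}\label{lln}
\max_{z\in\mathcal W}\max_{(a,\tau)\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\ell_k(aX_i^\top z,\tau,Y_i)-R_k(a,\tau)\Big|=o_P(1).
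\end{equation}
For fixed $(a,\tau)$, the polynomial $p_i$ is a fixed measurable function of $(X_i^\top\bar w,Y_i)$. Lemma \ref{small}, applied to the family indexed by $\mathcal W\times\mathcal G$, therefore yields
\begin{equation}\label{complete}
\underline R(a,\tau)\ge R_k(a,\tau)-o_P(1)\qquad\text{uniformly on }\mathcal G .
\end{equation}
Hence the certifier attains $V_k$.

\subsection{Proof of Theorem \ref{solver}}

We keep the notation of Section \ref{pf.bound}. For a $d\times d$ matrix $M$, let
$$\|M\|_{\mathcal U}=1/n+\max_{u,u'\in\mathcal U}|u^\top Mu'|.$$
If the entries of $M$ are bounded by $n$, Lemma \ref{maurey} and the identity $v^\top Mv=E[\tilde v_1^\top M\tilde v_2]$ give
\begin{equation}\label{quad}
\sup_{v\in\mathcal K}|v^\top Mv|\le\|M\|_{\mathcal U}.
\end{equation}

\subsubsection{The solver}

Fix $\eta\in(0,1)$ with $\eta^2+12L\sqrt\eta\le\rho_*/4$. Let $\bar a$ minimize $\widehat F(a\bar w)$ over $(a,0)\in\mathcal G$, and put $\bar\theta=\bar a\bar w$. Then $\widehat F(\bar\theta)\le\widehat F(0)$, so $\bar\theta\in B$. Define
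$$U=\{\theta:\ |\theta-\bar\theta|_2\le\eta,\ |\theta-\bar\theta|_1\le2/\lambda_n\},\qquad U_S=\{\theta:\ \theta=\theta_S,\ |\theta-\bar\theta|_2\le\eta\}.$$
Under \eqref{check}, $U_S\subset U$. The solver abstains unless \eqref{check} and the following conditions hold.
\begin{itemize}
\item[(a)] Every $(a,\tau)\in\mathcal G$ with $\underline R(a,\tau)\le\widehat F(\bar\theta)$ is within distance $\eta/2$ of $(\bar a,0)$.
\item[(b)] $\|n^{-1}\sum_iX_iX_i^\top-I_d\|_{\mathcal U}\le\eta^2$.
\item[(c)] $\|\nabla^2\widehat R(\bar\theta)-\rho_1(I_d-\bar w\bar w^\top)-\rho_2\bar w\bar w^\top\|_{\mathcal U}\le\eta^2$ for some $\rho_1,\rho_2\in[\rho_*/2,L]$. This is a linear feasibility problem in two variables.
\item[(d)] $\zeta(0,(p_i))\le\eta^2$, where $p_i(g)=g^2-\sqrt\eta\,g^4$ for all $i$.
\end{itemize}
We show below that $\widehat F$ is then $\rho_*/4$-strongly convex on the ball $U_S$. Its minimizer $\tilde\theta$ on that ball can thus be computed to accuracy $\delta$ in time $d^{O(1)}\log(2/\delta)$ by the ellipsoid method \citep[Section 2.2]{Bubeck}. The last check is the following.
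\begin{itemize}
\item[(e)] $\max_{j\notin S}|\nabla_j\widehat R|\le\lambda_n/4$ at a computed point of $U_S$ within $(nd)^{-2}$ of $\tilde\theta$.
\end{itemize}
If it holds, the solver returns $\tilde\theta$ to accuracy $\delta$. The running time is as claimed.

\subsubsection{Validity on every data set}

By (a) and \eqref{valid}, all global minimizers of $\widehat F$ lie in $U$.

Let $v\in\mathcal K$ be a unit vector and $\theta'\in U$. Put $g_i=X_i^\top v$ and $x_i=X_i^\top(\theta'-\bar\theta)$. Since $\theta'-\bar\theta\in\mathcal K$, (b) and \eqref{quad} give $n^{-1}\sum_ix_i^2\le2\eta^2$. Next, $g^21\{g^2>\eta^{-1/2}\}\le g^2-(g^2-\sqrt\eta\,g^4)_+$. So (b), (d) and Lemma \ref{cert} give
$$\frac1n\sum_{i=1}^ng_i^21\{g_i^2>\eta^{-1/2}\}\le3\sqrt\eta+2\eta^2\le5\sqrt\eta .$$
Splitting the sum according to whether $g_i^2>\eta^{-1/2}$, we obtain
$$|v^\top\{\nabla^2\widehat R(\theta')-\nabla^2\widehat R(\bar\theta)\}v|\le\frac Ln\sum_{i=1}^n\min(|x_i|,2)\,g_i^2\le L(\sqrt2+10)\sqrt\eta .$$
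Together with (c), this proves that
\begin{equation}\label{rsc}
\Delta^\top\nabla^2\widehat R(\theta')\Delta\ge\frac{\rho_*}4|\Delta|_2^2\qquad\text{if }\theta'\in U\text{ and }|\Delta|_1\le b|\Delta|_2 .
\end{equation}
This covers every $\Delta$ supported in $S$, which gives the strong convexity used above.

Under \eqref{check}, $\nabla_j\widehat R$ is $L\sqrt d(\log n)^2$-Lipschitz. Hence (e) implies $|\nabla_j\widehat R(\tilde\theta)|\le\lambda_n/2$ for $j\notin S$. Take $\theta\in U$ with $\Delta=\theta-\tilde\theta\ne0$. Since $\theta_S\in U_S$, optimality of $\tilde\theta$ gives
$$\nabla\widehat R(\tilde\theta)^\top(\theta_S-\tilde\theta)+\lambda_n(|\theta_S|_1-|\tilde\theta|_1)\ge0 .$$
By Taylor's formula, for some $\theta'\in U$,
$$\widehat F(\theta)-\widehat F(\tilde\theta)\ge\frac{\lambda_n}2|\Delta_{S^c}|_1+\frac12\Delta^\top\nabla^2\widehat R(\theta')\Delta .$$
If $|\Delta|_1\le b|\Delta|_2$, the right-hand side is positive by \eqref{rsc}. Otherwise, $|\Delta_S|_1\le\sqrt h|\Delta|_2\le|\Delta|_1/2$ and $b\Delta/|\Delta|_1\in\mathcal K$. Using (b), $|\ell''|\le L$ and $|\Delta|_1\le4/\lambda_n$, the right-hand side is then at least
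$$\frac{\lambda_n}4|\Delta|_1-\frac{L|\Delta|_1^2}{b^2}\ge\lambda_n|\Delta|_1\Big(\frac14-\frac{4L}{h^2}\Big)>0 .$$
Thus $\tilde\theta$ is the unique global minimizer whenever the solver does not abstain.

\subsubsection{Success under the model}

By \eqref{lln} at the grid point closest to $(\gamma,0)$, and since $\lambda_n\sqrt{s_0}\to0$, we have $\widehat F(\bar\theta)\le R(\theta_0)+o_P(1)$. By \eqref{complete} and Assumption \ref{ident}, the points considered in (a) are therefore uniformly within $o_P(1)$ of $(\gamma,0)$. By \eqref{valid}, $(\bar a,0)$ is one of them. Hence $\bar a\to\gamma$ in probability, and (a) holds with probability going to $1$. The same is true of (d), by Lemma \ref{small}.

For (c), fix $z\in\mathcal W$, $(a,0)\in\mathcal G$ and $u,u'\in\mathcal U$. The variable $\ell''(aX^\top z,Y)(X^\top u)(X^\top u')$ has sub-exponential norm at most $CK^2$. By Bernstein's inequality and $rh\le n$, its empirical mean is within $CK^2\sqrt{rh/n}=o(1)$ of its expectation, except with probability $2e^{-rh}$. The union bound over all choices is as in Lemma \ref{small}. By \eqref{swap}, the expectation is within $CK^2|z-w|_2=o(1)$ of
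$$u^\top\big\{E[\ell''(aT,Y)](I_d-zz^\top)+E[\ell''(aT,Y)T^2]zz^\top\big\}u' .$$
Both coefficients lie in $[\rho_*/2,L]$ when $a$ is close to $\gamma$. So (c) holds with probability going to $1$. The same argument, with $\ell''$ replaced by $1$, gives (b).

It remains to treat (e). The ball of radius $\gamma+2$ in $\R^{S_0}$ contains $U_S$ with probability going to $1$, and it has an $(nd)^{-2}$-net of size $\exp(n^{o(1)})$. The variables $\ell'(X^\top\theta,Y)e_j^\top X$ are uniformly sub-Gaussian. A union bound over the net and over $j$, with the Lipschitz property of the gradients, shows that $|\nabla\widehat R-\nabla R|_\infty\le n^{-1/2+o(1)}$ on this ball with probability going to $1$. Since $X-Tw$ is independent of $(T,Y)$, Gaussian integration by parts gives
$$\nabla R(\theta)=E[\ell'(X^\top\theta,Y)T]\,w+E[\ell''(X^\top\theta,Y)]\,(\theta-ww^\top\theta).$$
For $\theta\in U_S$ and $j\notin S$, it follows that $|\nabla_jR(\theta)|\le C|w_j|\le C|\bar w-w|_2\le n^{-1/2+o(1)}$. As $\alpha<1/2$, (e) holds with probability going to $1$.

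Finally, computing $\bar w$, $\bar a$ and $\tilde\theta$ without the checks takes polynomial time. This proves the last statement.

\subsection{Proof of Theorem \ref{lowdeg}}

\textit{The law $\Q$.} Put $q=2k+2$. Since $\beta<\beta_{k+1}$, we have $\beta<1$, and we can choose $\alpha'<\alpha$ with
\begin{equation}\label{gap}
1+(q-1)\beta<2q\alpha' .
\end{equation}
Let $N=\lfloor n^{2\alpha'}\rfloor$ and $m=\lfloor(d-s_0)/N\rfloor$, so that $mN\ge n/4$ for large $n$. Take $N$ disjoint blocks of $m$ coordinates outside $S_0$. Let $v$ have one nonzero entry in each block, with uniform position, uniform sign and absolute value $N^{-1/2}$, independently across blocks.

Choose $(a,\tau)$ with $R_k(a,\tau)<V$. Approximate the countable infimum in $\ell_k$ by a finite minimum. This gives a measurable map $(t,y)\mapsto\nu_{t,y}\in\mathcal N_k$ with finitely many values such that $E[\ell(aT+\tau H^0,Y)]<V$, where $H^0$ has law $\nu_{T,Y}$ given $(T,Y)$. For a small constant $\kappa\in(0,1)$, the same strict inequality holds for $H=\sqrt{1-\kappa^2}H^0+\kappa G$. Given $(T,Y)$, the moments of $H$ are Gaussian up to order $q-1$, and its density with respect to $\mathcal N(0,1)$ is bounded by a constant.

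To define $\Q$, draw the data from $\P$, draw $v$ independently, and draw conditionally independent $H_i$ given $(T_i,Y_i)$, where $T_i=X_i^\top w$. Then replace $X_i$ by $X_i+(H_i-X_i^\top v)v$. Under $\Q$,
$$\widehat F(aw+\tau v)\le\frac1n\sum_{i=1}^n\ell(aT_i+\tau H_i,Y_i)+\lambda_n(|a|\sqrt{s_0}+\tau\sqrt N).$$
The last term goes to $0$, so $\Q(\min\widehat F\le V)\to1$.

\medskip\noindent\textit{Low-degree bound.} Condition on the responses and the covariates in $S_0$, whose joint law is the same under $\P$ and $\Q$. The conditional likelihood ratio is $\Lambda=E_v\prod_i\Lambda_i(X_i^\top v)$, where $\Lambda_i$ is the density of $H_i$ with respect to $\mathcal N(0,1)$. Its coefficients $c_i(j)$ in the orthonormal Hermite basis satisfy $c_i(0)=1$, $c_i(j)=0$ for $1\le j<q$, and $\sum_jc_i(j)^2\le C$.

Let $\Lambda^{\le D}$ be the projection of $\Lambda$ on polynomials of degree at most $D=\lfloor n^\beta\rfloor$. Let $\xi=v^\top v'$, where $v'$ is an independent copy of $v$. By orthogonality of Hermite polynomials,
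$$\|\Lambda^{\le D}-1\|^2=\sum_{t=q}^DE[\xi^t]\sum_{j_1+\dots+j_n=t}\ \prod_{i=1}^nc_i(j_i)^2 .$$
A nonzero product has at most $t/q$ nonzero indices $j_i$. The inner sum is therefore at most $\sum_{l\le t/q}\binom nlC^l\le(Ceqn/t)^{t/q}$.

The variable $N\xi$ is a sum of $N$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/m$. Hence $E[e^{xN|\xi|}]\le2e^{Nx^2/m}$ for $0<x\le1$. Using $y^t\le(t/e)^te^y$ for $y\ge0$ and taking $x=\min(1,\sqrt{tm/N})$, we get
$$E|\xi|^t\le2\max\big(t/N,\ 2\sqrt{t/n}\big)^t .$$
Since $t^{1-1/q}$ and $t^{1/2-1/q}$ increase with $t$, it follows that $\|\Lambda^{\le D}-1\|^2\le2\sum_{t\ge q}\chi_n^t$, where
$$\chi_n=C\max\big\{n^{1/q}D^{1-1/q}/N,\ (D/n)^{1/2-1/q}\big\}.$$
Now $\chi_n\to0$ by \eqref{gap}, $\beta<1$ and $q\ge4$. The bound is uniform in the conditioning variables. Finally,
$$E_\Q f-E_\P f=E_\P[(f-E_\P f)(\Lambda^{\le D}-1)],$$
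and the Cauchy--Schwarz inequality concludes.

\subsection{Proof of Theorem \ref{reduction}}

Fix $\delta\in(0,1)$ with $V_0+3\delta<V$. By continuity of the loss and monotone convergence, there is a finite subset of some interval $[-J,J]$, $J>0$, such that the smallest minimizer $u(y)$ of $\ell(\cdot,y)$ on this subset satisfies
\begin{equation}\label{fit}
E[\ell(u(Y),Y)]\le V_0+\delta .
\end{equation}
Choose $\mu$ with $1/2<\mu<\min\{2\alpha,(1+c)/2\}$. Put $m=\lceil n^\mu\rceil$, $r=\lceil n/m\rceil$, $N=\lceil m\log n\rceil$ and $d'=d-s_0$. These sequences are admissible in Assumption \ref{clique}.

Given the sign matrix, multiply its entries by the absolute values of independent standard normal variables. Independently, simulate from the model $rm$ responses together with their covariates in $S_0$. The remaining covariates are built block by block, as follows.

Let $W$ be the $m\times d'$ block of the transformed matrix. Draw an $m\times m$ matrix $\Xi$ with independent entries equal to $1$ with probability $1-\delta$ and to $-(1-\delta)/\delta$ otherwise. These entries are centered and bounded. So, for a constant $C_0$, the operator norm of $\Xi$ is at most $C_0\sqrt m$ with probability at least $1-2e^{-m}$ \citep[Theorem 4.4.5]{Ver}. On this event, let $M_{ij}=u(Y_i)\Xi_{ij}/(C_0J\sqrt m)$; otherwise let $M=0$. Then $MM^\top\preceq I_m$, and we can factor $I_m-MM^\top=M'M'^\top$. The covariates outside $S_0$ in this block are the entries of
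$$MW+M'W',$$
where $W'$ is a fresh standard Gaussian matrix. We keep the first $n$ observations.

Under the null, $W$ is standard Gaussian. Given the simulated variables and the matrices $\Xi$, the new covariates are then independent standard normal variables. So the data have law $\P$.

Under the alternative, let $\theta$ equal $\kappa/N$ on the planted columns and $0$ elsewhere, with $\kappa=C_0J\sqrt{\pi m/2}$. Then $\lambda_n|\theta|_1=\lambda_n\kappa\to0$. In a block with planted row $j$, the vector $W\theta-C_0J\sqrt m\,e_j$ has centered entries with variance at most $\kappa^2/N=o(1)$, and so does $W'\theta$. With probability going to $1$, the norm bound on $\Xi$ holds in all blocks. Writing $j(i)$ for the planted row in the block of $i$, we deduce that
$$\frac1n\sum_{i=1}^n\{X_i^\top\theta-u(Y_i)\Xi_{i,j(i)}\}^2=o_P(1).$$
A fraction $1-\delta+o_P(1)$ of the $\Xi_{i,j(i)}$ are equal to $1$. By \eqref{fit}, $\widehat F(\theta)\le V_0+2\delta+o_P(1)$. Comparing the output of a certifier attaining $V$ with $V_0+3\delta$ thus gives a test whose errors both vanish. This contradicts Assumption \ref{clique}.

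\subsection{Proof of Theorem \ref{bb}}

Fix $\delta<1/2$ with $1/\delta$ an integer and $V_0+6\delta<V$. Take $u$ and $J$ as in \eqref{fit}. Let $2c_0>0$ be the mean of $G$ given that it exceeds its $\delta$-quantile. For $m$ a multiple of $1/\delta$, call a vector of $\R^m$ \textit{balanced} if the mean of its $(1-\delta)m$ largest entries exceeds $c_0$ and the mean of its $(1-\delta)m$ smallest entries is below $-c_0$.

By the law of large numbers for trimmed means, we can fix $m$ such that an $\mathcal N(0,I_m)$ vector is balanced with probability greater than $1-\delta$. By continuity, there is $\kappa>0$ such that the same holds for $\mathcal N(0,\Gamma)$ whenever the entries of $\Gamma-I_m$ are bounded by $\kappa$.

Let $\tau=J/c_0$ and $N=\lfloor c_1\min(n,\lambda_n^{-2})\rfloor$, where $c_1>0$ is so small that $\lambda_n\tau\sqrt N\le\delta$ and $Nm\le\delta^2n$. By Hoeffding's inequality and a greedy selection, there is a set $\mathcal V\subset\{\pm N^{-1/2}\}^N\times\{0\}^{d-N}$ of at least $e^{\kappa^2N/2}/2$ vectors whose pairwise inner products lie in $[-\kappa,\kappa]$. Note that $\tau\mathcal V\subset B$.

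With probability at least $1-2^{Nm}e^{-2\delta^2n}\to1$, the following holds for all distinct $v_1,\dots,v_m\in\mathcal V$: the vector $(X_i^\top v_l)_{l\le m}$ is balanced for at least $(1-2\delta)n$ indices $i$. We work on this event and on $\{n^{-1}\sum_i\ell(u(Y_i),Y_i)\le V_0+2\delta\}$.

Suppose that a leaf $C$ contains $m$ distinct points $\tau v_1,\dots,\tau v_m$ of $\tau\mathcal V$, and let $\theta$ be their mean. Take a balanced index $i$. As $\pi$ ranges over the probability vectors with $\pi_l\le1/\{(1-\delta)m\}$, the number $\tau\sum_l\pi_lX_i^\top v_l$ covers $[-J,J]$. Choose $\pi$ so that $\theta'=\tau\sum_l\pi_lv_l$ satisfies $X_i^\top\theta'=u(Y_i)$. The constraint on $\pi$ ensures that $\theta=(1-\delta)\theta'+\delta\theta''$ for some $\theta''\in C$. By convexity,
$$f_i(\theta)\le\ell(u(Y_i),Y_i)+\delta .$$
For the other indices, $f_i(\theta)\le1$. Since $\lambda_n|\theta|_1\le\delta$, we get
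$$\frac1n\sum_{i=1}^nf_i(\theta)+\lambda_n|\theta|_1\le V_0+6\delta<V,$$
a contradiction. There are therefore at least $|\mathcal V|/m$ leaves.

\section{Proof of the results of Section \ref{sec.suff}}

\subsection{Proof of Proposition \ref{low}}

Fix $y$ and let $p_\tau$ be the polynomial of Lemma \ref{dual} for $f(g)=\ell(\tau g,y)$. For $|t|\le\tau$,
$$p_\tau(0)\le p_\tau(t/\tau)+2kC_k|t|/\tau\le\ell(t,y)+2kC_k|t|/\tau .$$
Hence $\limsup_{\tau\to\infty}p_\tau(0)\le\inf_t\ell(t,y)$.

If $k=1$, then $p_\tau$ has degree at most $2$ and is bounded above, so it is concave and $\ell_1(0,\tau,y)=E[p_\tau(G)]\le p_\tau(0)$. By dominated convergence, $R_1(0,\tau)\to V_0\le R(\theta_0)$. Thus $V_1=V_0$ and Assumption \ref{ident} fails at order $1$.

If $k$ is even, the quadrature rule is exact for $p_\tau$. Since $p_\tau\le1$, it gives $E[p_\tau(G)]\le\omega_kp_\tau(0)+1-\omega_k$. The reverse Fatou lemma concludes.

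\subsection{Proof of Proposition \ref{finite}}\label{pf.finite}

Selecting measurably from a countable dense subset of $\mathcal N_k$ shows that $R_k(a,\tau)$ is the infimum of $E[\ell(aT+\tau H,Y)]$ over variables $H$ whose conditional law given $(T,Y)$ belongs to $\mathcal N_k$. For such an $H$ and $k\ge2$, put
$$Z=(a-\gamma)T+\tau H,\qquad u^2=(a-\gamma)^2+\tau^2,\quad u\ge0 .$$
Then $Z$ has the first four moments of $\mathcal N(0,u^2)$, so $E|Z|^3\le\sqrt3u^3$. Since $\theta_0$ minimizes $R$, we have $E[\ell'(\gamma T,Y)T]=0$, and hence $E[\ell'(\gamma T,Y)Z]=0$. Also $E[\ell''(\gamma T,Y)Z^2]\ge\rho_*u^2$. By Taylor's formula,
$$R_k(a,\tau)-R(\theta_0)\ge\rho_*u^2/2-\sqrt3Lu^3/6 .$$
This is at least $\rho_*u^2/4$ for $u\le u_0$, where $u_0>0$ does not depend on $k$.

Let $\kappa_k$ be the supremum over $\nu\in\mathcal N_k$ of the Kolmogorov distance between $\nu$ and $\mathcal N(0,1)$. By the method of moments and P\'olya's theorem, $\kappa_k\to0$. Integration by parts and the bound on the total variation give $R_k\ge R_\infty-C\kappa_k$ everywhere. So, for large $k$, the infimum of $R_k$ over $u\ge u_0$ exceeds $R(\theta_0)$, and Assumption \ref{ident} holds at order $k$.

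\section{Proof of the results of Section \ref{sec.app}}

\subsection{Proof of Proposition \ref{tukey}}

By rescaling, we may take $t_0=1$. On $[-1,1]$ we have $\rho''(x)=6-36x^2+30x^4$, and $\rho''=0$ elsewhere. Thus $\rho''$ is bounded and $48$-Lipschitz, and $\rho''(x)\ge6-36x^2$ on $\R$. The total variation of $\rho$ is $2$.

Let $\varphi$ be the density of $\epsilon$. The total variation distance between $P_t$ and $P_{t'}$ is at most $\gamma\varphi(0)|t-t'|$. The function $t\mapsto E[\mathrm{sign}(\gamma t+\epsilon)]$ is strictly increasing, so $\psi=\mathrm{sign}$ satisfies Assumption \ref{model} (iii). The function $1-\rho$ is a mixture of indicators of symmetric intervals, so $E[\rho(\epsilon-x)]$ is strictly increasing in $|x|$. Hence $R(\theta)$ is a strictly increasing function of $|\theta-\theta_0|_2$. Both expectations in Assumption \ref{smooth} equal $E[\rho''(\epsilon)]=-\int\rho'\,d\varphi>0$. Proposition \ref{finite} gives $k_*<\infty$.

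Now let $\epsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma\le1/4$. Take $H$, $Z$ and $u$ as in Section \ref{pf.finite}, with $k=2$. Given $\epsilon$, the variable $Z$ has the first four moments of $\mathcal N(0,u^2)$. If $u\le1/8$, Taylor's formula gives
$$E[\rho(\epsilon-Z)]-E[\rho(\epsilon)]\ge(3-18\sigma^2)u^2-8\sqrt3u^3\ge\big(\tfrac{15}8-\sqrt3\big)u^2\ge\frac{u^2}8 .$$

Suppose that $u>1/8$. Write $\rho(x)=g(x^2)$ with $g(s)=1-(1-s)_+^3$. The function $g(s)/s=\int_0^1g'(ts)\,dt$ is convex, because $g'(s)=3(1-s)_+^2$ is convex. The variable $Q=(\epsilon-Z)^2$ satisfies $E[Q]=v$ and $E[Q^2]=3v^2$, where $v=\sigma^2+u^2$. Jensen's inequality under the size-biased law of $Q$ gives
$$E[\rho(\epsilon-Z)]=v\,E\Big[\frac Qv\cdot\frac{g(Q)}Q\Big]\ge\frac{g(3v)}3\ge\frac{g(3\sigma^2)}3+\frac1{64}\,g'\Big(\frac{15}{64}\Big).$$
The last step uses that $g$ is nondecreasing and concave, $v\ge\sigma^2+1/64$ and $\sigma^2\le1/16$. On the other hand, $\rho(x)\le1-(1-x^2)^3$ on $\R$, so
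$$E[\rho(\epsilon)]\le3\sigma^2-9\sigma^4+15\sigma^6=\frac{g(3\sigma^2)}3+6\sigma^6 .$$
The difference is at least $\frac3{64}(\frac{49}{64})^2-\frac6{4096}>\frac1{40}$. Hence $R_2(a,\tau)-R(\theta_0)\ge\min(u^2/8,1/40)$ for all $(a,\tau)$. With Proposition \ref{low}, this gives $k_*=2$.

\subsection{Proof of Proposition \ref{nls}}

The smoothness conditions are immediate, after increasing $L$ if necessary. Since $|\ell'|\le2f'$, the total variation of $\ell(\cdot,y)$ is at most $2$. With $\psi(y)=y$, we have $E[\psi(Y)T]=\gamma E[f'(\gamma T)]>0$. Moreover $E[\ell''(\gamma T,Y)|T]=2f'(\gamma T)^2>0$, which gives the curvature condition. Finally,
$$R_\infty(a,\tau)-R(\theta_0)=E[\{f(aT+\tau G)-f(\gamma T)\}^2].$$
This function is continuous and vanishes only at $(\gamma,0)$. As $a^2+\tau^2\to\infty$, we have $|aT+\tau G|\to\infty$ in probability. So its lower limit is at least $E[\min_\pm\{f(\pm\infty)-f(\gamma T)\}^2]>0$. Thus Assumption \ref{ident} holds for $k=\infty$, and Proposition \ref{finite} applies.

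\end{document}
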